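\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}_{\phi}}
\newcommand{\Pp}{P_{\phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\ta}{\widetilde\alpha}
\newcommand{\tg}{\widetilde\gamma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of the Limit Theorem for Nonlinear Panel Models
with Individual and Time Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Fern\'andez-Val and Weidner (2016) on the asymptotic
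distribution of the fixed effects estimator in nonlinear panel models with individual and time
effects. It holds under the original assumptions, which allow for predetermined regressors and for
heterogeneity in both dimensions. The log-likelihood is expanded around a point obtained from the
true value by taking one scoring step for each effect separately. The full score vector is bounded
in probability at this point, so the textbook argument for concave objective functions applies
although the number of parameters grows. No preliminary consistency result is needed, and the
inverse Hessian of the effects is never evaluated.
\end{abstract}

\section{Introduction}

Estimating $N$ individual effects and $T$ time effects in a nonlinear panel model biases the
estimator $\widehat\beta$ of the common parameter. This is an instance of the incidental parameter
problem of Neyman and Scott (1948). Fern\'andez-Val and Weidner (2016), henceforth FW, showed that
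the bias has one component of order $1/T$ and one of order $1/N$, and found the limit distribution of
$\sqrt{NT}(\widehat\beta-\beta^0)$ when $N$ and $T$ grow proportionally. This result, their
Theorem~4.1, is the basis of their bias corrections.

The original proof is long because it expands around the true effects, which are too far from their
estimators for a Euclidean argument to work. FW use $\ell_8$-norms of vectors, matrices and tensors
instead. They expand the profile score through a Legendre transformation (their Theorem~B.1), prove
consistency separately (Theorem~B.3), verify seventeen norm bounds (Theorem~C.1), approximate every
entry of the inverse of an $(N+T)\times(N+T)$ Hessian (Lemma~D.1), and split the bias into fourteen
terms.

In this paper we prove the same theorem by changing the point of expansion. We move each effect from
its true value by its own score divided by its own information. Three calculations at the new point
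replace the steps just listed: the Hessian is stable nearby, the score of the effects is bounded, and
the score of $\beta$ is a sum of independent terms plus the bias. Concavity then gives existence,
consistency and the limit distribution together. Apart from elementary facts, we quote only Davydov's
covariance inequality and Lyapunov's central limit theorem.

\paragraph{Literature review.}
With individual effects only, the problem separates over individuals for given $\beta$; see Hahn and
Newey (2004) and Hahn and Kuersteiner (2011). Time effects destroy this separation. The expansion that
FW built to handle them is also used by Dzemski (2019), Chen, Fern\'andez-Val and Weidner (2021),
Hughes (2022), and Xu, Miao, Dhaene and Beyhum (2026).

Two recent papers are close to this one. Czarnowske and Stammann (2026) extend the theory to
unbalanced panels and require fewer moments. They expand the profile score around the true effects and
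localize the estimator in a separate result. Their scores must be affine in the outcome, which excludes
Tobit and ordered probit models. Chiang, Galvao, Wei and Wu (2026) study two-way quantile regression
with serially independent data. They first obtain a uniform rate for the fitted effects and approximate
them by a weighted projection of the scores, and then apply convexity to the profile objective. Here
concavity is applied once, to all the parameters jointly.

Several ingredients are borrowed. Lemma~\ref{lem:concave} is the argument of Hjort and Pollard (1993,
Lemma~2). Orthogonalizing $\beta$ to the effects, in the spirit of Cox and Reid (1987), is done for
two-way models in the heuristic derivation of Fern\'andez-Val and Weidner (2018) and in Chen,
Fern\'andez-Val and Weidner (2021). That the error in an estimated effect is close to its score divided
by its information is known from FW, and for paired comparisons from Simons and Yao (1999) and Gao,
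Shen and Zhang (2023). Our bound on a spectral norm is a lower-order version of a trace bound in FW.
The contribution of this paper is to use the score-to-information ratio as the \emph{center} of the
expansion, and to observe that the remaining analysis can then be done on a Euclidean ball of fixed
radius.

\paragraph{Outline of the paper.}
Section~\ref{sec:model} sets up the model, Section~\ref{sec:idea} explains the idea,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. The Appendix
contains the complete proofs.

\section{Model and Estimators}\label{sec:model}

\subsection{Model}

We observe $Z_{it}=(Y_{it},X_{it})$ for $i=1,\dots,N$ and $t=1,\dots,T$. Outcomes are drawn period by
period. Given the unobserved effects $\phi=(\alpha_1,\dots,\alpha_N,\gamma_1,\dots,\gamma_T)$, the
regressors $X_{it}$ and the history of individual $i$, the outcome $Y_{it}$ has a known density $f_Y$
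with
\begin{equation}\label{eq:model}
 \log f_Y(Y_{it}\mid X_{it},\alpha_i,\gamma_t,\beta)=\ell_{it}(\beta,\pi_{it}),
 \qquad \pi_{it}=\alpha_i+\gamma_t,\quad \beta\in\R^d .
\end{equation}
The regressors may include lagged outcomes. The true values are $\beta^0$ and $\pi^0_{it}$, and
derivatives written without arguments are evaluated there. As in FW, $\Pp$ and $\E$ condition on the
unobserved effects, the initial conditions and the strictly exogenous variables.

\subsection{Fixed effects estimators}

For a constant $b>0$, FW define $(\widehat\beta,\widehat\phi)$ as the maximizer of
\[
 \mathcal L(\beta,\phi)=\frac1{\sqrt{NT}}\Big\{\sum_{i,t}\ell_{it}(\beta,\alpha_i+\gamma_t)
 -\frac b2\Big(\sum_i\alpha_i-\sum_t\gamma_t\Big)^2\Big\}.
\]
Let $\A$ be the vector space of \emph{additive} $N\times T$ arrays, that is, arrays of the form
$a_{it}=x_i+y_t$. Each has exactly one representation for which the penalty vanishes. Maximizing
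$\mathcal L$ is therefore the same as finding the solution $(\widehat\beta,\widehat\pi)$ of
\begin{equation}\label{eq:est}
 \max_{(\beta,\pi)\in\R^d\times\A}\ \sum_{i,t}\ell_{it}(\beta,\pi_{it}),
\end{equation}
and the objective in \eqref{eq:est} is strictly concave whenever $\mathcal L$ is.

\section{Incidental parameter problem and the point of expansion}\label{sec:idea}

This section is informal. The proofs use only its definitions.

\subsection{Moving the point of expansion}

Let $n=\sqrt{NT}$, so that $N$, $T$ and $n$ are of the same order. For an array $a$, write
$a_{i+}=\sum_ta_{it}$, $a_{+t}=\sum_ia_{it}$ and $\|a\|^2=\sum_{i,t}a_{it}^2$.

In this norm the expected log-likelihood has curvature of order one on $\A$. The score at the true
value has $N+T-1$ coordinates of order one, so $\|\widehat\pi-\pi^0\|$ is of order $\sqrt n$. On a
ball of that radius a single $\alpha_i$ can move by a constant, and the Hessian need not be stable.
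This is why the usual proof of asymptotic normality fails.

Now define
\begin{equation}\label{eq:pilot}
 s_{it}=\partial_\pi\ell_{it},\quad w_{it}=-\E\,\partial_{\pi^2}\ell_{it},\quad
 \ta_i=\frac{s_{i+}}{w_{i+}},\quad \tg_t=\frac{s_{+t}}{w_{+t}},\quad p_{it}=\ta_i+\tg_t .
\end{equation}
At $\pi^0+p$ the derivative of the log-likelihood with respect to $\alpha_i$ is roughly
\[
 (s_{i+}-w_{i+}\ta_i)-\sum_tw_{it}\tg_t .
\]
The bracket is zero. The last sum has $T$ weakly correlated terms of order $N^{-1/2}$ and is
therefore bounded. The derivative has dropped from order $\sqrt n$ to order one, and the same happens
for each $\gamma_t$. So the estimator should lie within a bounded distance of $\pi^0+p$. Within such a
distance every entry of an additive array moves by only $\mathcal O(n^{-1/2})$, and the Hessian is
stable. The bias appears as the mean of the score of $\beta$ at the new point.

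\subsection{Illustrative Example}

Let $Y_{it}=\alpha_i+\gamma_t+\epsilon_{it}$ with independent $\mathcal N(0,\beta^0)$ errors. In terms
of row, column and overall means, $p_{it}=\bar\epsilon_{i\cdot}+\bar\epsilon_{\cdot t}$ and
$\widehat\pi_{it}-\pi^0_{it}=p_{it}-\bar\epsilon_{\cdot\cdot}$. Hence
\[
 \E\|\widehat\pi-\pi^0\|^2=(N+T-1)\beta^0,\qquad \E\|\widehat\pi-\pi^0-p\|^2=\beta^0 .
\]
After the shift, the estimation error is that of a model with one parameter.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Asymptotic distribution of model parameters}

\begin{assumption}[Panel models]\label{ass}
There are $\nu>0$, $\mu>4(8+\nu)/\nu$ and $\varepsilon>0$ such that the following hold almost surely,
with bounds that are uniform in $i,t,N,T$.
\begin{itemize}
\item[(i)] Asymptotics: $N,T\to\infty$ and $N/T\to\kappa^2$, where $0<\kappa<\infty$.
\item[(ii)] Sampling: under $\Pp$ the sequences $(Z_{it})_{t\le T}$ are independent over $i$, and
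$|\Pp(A\cap B)-\Pp(A)\Pp(B)|=\mathcal O(m^{-\mu})$ uniformly over
$A\in\sigma(Z_{i\tau}:\tau\le t)$ and $B\in\sigma(Z_{i\tau}:\tau\ge t+m)$.
\item[(iii)] Model: the data follow the sequential model \eqref{eq:model} at $(\beta^0,\pi^0)$.
\item[(iv)] Smoothness and moments: on the $\varepsilon$-neighborhood of $(\beta^0,\pi^0_{it})$ the
partial derivatives of $\ell_{it}$ of orders one to four exist, are continuous, and are at most
$M_{it}=M(Z_{it})$ in absolute value, where $\E M_{it}^{8+\nu}$ is bounded.
\item[(v)] Concavity: $\mathcal L$ is strictly concave on $\R^{d+N+T}$, and
$0<b_{\min}\le w_{it}\le b_{\max}$.
\end{itemize}
\end{assumption}

\begin{remark}[Assumption \ref{ass}]
This is Assumption~4.1 of FW, except that the curvature bounds in (v) are imposed only at the true
values. We read (iii) as FW do in their Remark~1 and in their proof: it supplies the martingale
difference property and the information equality,
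\begin{equation}\label{eq:bartlett}
 \E(\nabla\ell_{it}\mid Z_{i1},\dots,Z_{i,t-1})=0,\qquad
 \E(\nabla\ell_{it}\nabla\ell_{it}')=-\E\nabla^2\ell_{it},
\end{equation}
where $\nabla$ differentiates in $(\beta,\pi)$. The first property requires the history in
\eqref{eq:model} to contain past outcomes. FW leave this implicit; compare Czarnowske and Stammann
(2026, footnote~4).
\end{remark}

Let each of the $d$ components of $\Xi_{it}$ be the least squares projection on $\A$, with weights
$w_{it}$, of the corresponding component of
$\E(\partial_{\beta\pi}\ell_{it})/\E(\partial_{\pi^2}\ell_{it})$. For $q=0,1,2$ put
$D_{\beta\pi^q}\ell_{it}=\partial_{\beta\pi^q}\ell_{it}-\Xi_{it}\,\partial_{\pi^{q+1}}\ell_{it}$. The
normal equations of the projection are
\begin{equation}\label{eq:normal}
 \sum_{i,t}a_{it}\,\E D_{\beta\pi}\ell_{it}=0\qquad\text{for all }a\in\A .
\end{equation}
Equivalently, all row and column sums of $\E D_{\beta\pi}\ell_{it}$ vanish. Define
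\begin{align*}
 \overline B&=-\frac1N\sum_{i}
 \frac{\sum_{t}\sum_{\tau\ge t}\E(\partial_\pi\ell_{it}D_{\beta\pi}\ell_{i\tau})
       +\frac12\sum_t\E D_{\beta\pi^2}\ell_{it}}{\sum_t\E\,\partial_{\pi^2}\ell_{it}},\\
 \overline D&=-\frac1T\sum_{t}
 \frac{\sum_i\E\big(\partial_\pi\ell_{it}D_{\beta\pi}\ell_{it}+\frac12D_{\beta\pi^2}\ell_{it}\big)}
      {\sum_i\E\,\partial_{\pi^2}\ell_{it}},\\
 \overline W&=-\frac1{NT}\sum_{i,t}
 \E\big(\partial_{\beta\beta'}\ell_{it}-\partial_{\pi^2}\ell_{it}\,\Xi_{it}\Xi_{it}'\big).
\end{align*}

\begin{theorem}[Asymptotic distribution of $\widehat\beta$; Theorem 4.1 of FW]\label{th:main}
Let Assumption~\ref{ass} hold, and let $\overline B$, $\overline D$ and $\overline W$ have probability
limits $\overline B_\infty$, $\overline D_\infty$ and $\overline W_\infty>0$. Then
\[
 \sqrt{NT}\,(\widehat\beta-\beta^0)\ \to_d\
 \overline W_\infty^{-1}\,
 \mathcal N\big(\kappa\overline B_\infty+\kappa^{-1}\overline D_\infty,\ \overline W_\infty\big).
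\]
\end{theorem}

\subsection{Stochastic expansion}

Theorem~\ref{th:main} follows from an expansion that needs only scores with mean zero. Abbreviate
$g_{it}=D_{\beta\pi}\ell_{it}$ and $k_{it}=D_{\beta\pi^2}\ell_{it}$. Let
$U=n^{-1}\sum_{i,t}D_\beta\ell_{it}$ and
\[
 B^*=\frac1N\sum_i\left[\frac{\E(s_{i+}g_{i+})}{w_{i+}}+\frac{\E s_{i+}^2\;\E k_{i+}}{2w_{i+}^2}\right],
 \qquad
 D^*=\frac1T\sum_t\left[\frac{\E(s_{+t}g_{+t})}{w_{+t}}+\frac{\E s_{+t}^2\;\E k_{+t}}{2w_{+t}^2}\right].
\]

\begin{theorem}[Expansion of $\widehat\beta$ and $\widehat\pi$]\label{th:exp}
Let Assumption~\ref{ass} hold with (iii) replaced by $\E\nabla\ell_{it}=0$, and let
$\overline W\to_P\overline W_\infty>0$. Then \eqref{eq:est} has a unique solution with probability
approaching one, and
\[
 \sqrt{NT}\,(\widehat\beta-\beta^0)
 =\overline W^{-1}\Big(U+\sqrt{N/T}\,B^*+\sqrt{T/N}\,D^*\Big)+o_P(1),
 \qquad \|\widehat\pi-\pi^0-p\|=\OP(1).
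\]
\end{theorem}

\begin{remark}[Conditional moment models]
If only the first half of \eqref{eq:bartlett} holds, then $B^*$, $D^*$ and $\E(UU')$ are the bias and
variance expressions in Remark~3 of FW. Theorem~\ref{th:exp} thus covers that case as well.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

Once each effect is moved by one scoring step, the two-way fixed effects estimator can be analyzed
like a concave M-estimator of fixed dimension. The growth of the parameter space shows only in the
mean of the score of $\beta$ at the shifted point, where the row sums produce the bias of order $1/T$
and the column sums the bias of order $1/N$. We have not revisited the further results of FW on
average partial effects and on the estimation of these biases.

\appendix
\bigskip
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Notation, Norms and Moments}\label{app:notation}

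\paragraph{Conditioning.}
Convergence in probability, convergence in distribution and boundedness in probability can be checked
along subsequences, and they pass from $\Pp$ to the unconditional law by dominated convergence. We may
therefore assume that the limits in the hypotheses hold almost surely, fix a realization of the
conditioning variables, and work under $\Pp$. Then $w_{it}$, $\Xi_{it}$ and $\overline W$ are not
random. The letter $C$ denotes constants that do not depend on $i,t,N,T$, and wpa1 means with
probability approaching one. Until Section~\ref{app:main} we assume only the hypotheses of
Theorem~\ref{th:exp}.

\paragraph{Norms.}
We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $\|\cdot\|_\op$ for the spectral
norm, and $\|\xi\|_{L^q}=(\E|\xi|^q)^{1/q}$. We represent $a\in\A$ as $a_{it}=x_i+y_t$ with
$\sum_ty_t=0$. Then $\|a\|^2=T\|x\|^2+N\|y\|^2$, so that
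\begin{equation}\label{eq:add}
 \max_{i,t}|a_{it}|\le\|x\|+\|y\|\le Cn^{-1/2}\|a\| .
\end{equation}

\paragraph{Moments.}
Call an array $f$ \emph{regular} if $f_{it}$ is a function of $Z_{it}$ and
$\|f_{it}\|_{L^{8+\nu}}\le C$. Call it \emph{centered} if, in addition, $\E f_{it}=0$. The array $s$ is
centered. Let $\lambda=\mu\nu/(8+\nu)>4$. The following bounds are proved in
Appendix~\ref{app:moments}.

\begin{lemma}[Moment bounds]\label{lem:mom}
Let $f$ be regular and $e$ centered. Then:
\begin{itemize}
\item[(i)] $|\E(f_{it}e_{i\tau})|\le C(1+|t-\tau|)^{-\lambda}$.
\item[(ii)] $\|e_{i+}\|_{L^8}+\|e_{+t}\|_{L^8}\le Cn^{1/2}$. In particular, $\ta_i$, $\tg_t$ and
$p_{it}$ have $L^8$-norm at most $Cn^{-1/2}$.
\item[(iii)] $\E(\sum_tf_{it}e_{jt})^2$ is at most $Cn$ if $i\ne j$, and at most $Cn^2$ if $i=j$.
\item[(iv)] $\|\sum_tf_{it}\tg_t\|_{L^2}\le C$ and $\|\sum_if_{it}\ta_i\|_{L^2}\le C$.
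\end{itemize}
\end{lemma}

\section{Asymptotic Expansion under Concavity}\label{app:concave}

\begin{lemma}\label{lem:concave}
For each $n$, let $Q$ be a random concave function on a Euclidean space whose dimension may depend on
$n$. Let $H$ be a symmetric operator with eigenvalues at least $c$, for a fixed $c>0$. Suppose that
for every fixed $R$ the function $Q$ is twice continuously differentiable on $\{\|u\|\le R\}$ wpa1,
and that
\[
 \eta_R:=\sup_{\|u\|\le R}\|\nabla^2Q(u)+H\|_\op=o_P(1),\qquad \|\nabla Q(0)\|=\OP(1).
\]
Then $Q$ has a maximizer wpa1, and any maximizer satisfies
$\|\widehat u-H^{-1}\nabla Q(0)\|=o_P(1)$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $u^*=H^{-1}\nabla Q(0)$, so that $\|u^*\|=\OP(1)$. Fix $\delta\in(0,1)$. By Taylor's theorem, on
the ball $\|u\|\le R$,
\[
 Q(u)=\text{const}-\tfrac12(u-u^*)'H(u-u^*)+\rho(u),\qquad |\rho(u)|\le\eta_RR^2/2 .
\]
Consider the event that $\|u^*\|\le R-1$ and $\eta_RR^2<c\delta^2/2$. On it, $Q(u)<Q(u^*)$ whenever
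$\|u-u^*\|=\delta$, and by concavity also whenever $\|u-u^*\|>\delta$. So $Q$ attains its maximum, and
does so only within distance $\delta$ of $u^*$. The probability of the event is arbitrarily close to
one if first $R$ and then $n$ is taken large.
\end{proof}

\section{Proofs of Section \ref{sec:theory}}\label{app:proofs}

\subsection{Local parameters}

We first check that $\Xi_{it}$ is bounded, one component at a time. Let
$c_{it}=\E\partial_{\beta\pi}\ell_{it}$. Then $|c_{it}|\le C$ and $\E g_{it}=c_{it}+w_{it}\Xi_{it}$.
Taking $a=\Xi$ in \eqref{eq:normal} gives $b_{\min}\|\Xi\|\le\|c\|\le Cn$. Writing $\Xi_{it}=x_i+y_t$,
we obtain $\sum_i|x_i|+\sum_t|y_t|\le Cn$ from \eqref{eq:add} and the Cauchy--Schwarz inequality. The
normal equation for row $i$ is $w_{i+}x_i=-c_{i+}-\sum_tw_{it}y_t$, so $|x_i|\le C$. The equation for
column $t$ gives $|y_t|\le C$ in the same way.

For $(\theta,z)\in\R^d\times\R$, define
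\[
 \ell^*_{it}(\theta,z)=\ell_{it}\big(\beta^0+\theta,\ \pi^0_{it}+z-\Xi_{it}'\theta\big).
\]
Since $\Xi_{it}$ is bounded, there is a fixed ball $\mathcal B$ around the origin on which the
derivatives of $\ell^*_{it}$ of orders one to four are bounded by $CM_{it}$. At the origin,
$\partial_{z^q}\ell^*_{it}=\partial_{\pi^q}\ell_{it}$,
$\partial_{\theta z^q}\ell^*_{it}=D_{\beta\pi^q}\ell_{it}$, and
\[
 \partial_{\theta\theta'}\ell^*_{it}=\partial_{\beta\beta'}\ell_{it}
 -\partial_{\pi^2}\ell_{it}\,\Xi_{it}\Xi_{it}'-g_{it}\Xi_{it}'-\Xi_{it}g_{it}' .
\]
For $u=(h,a)\in\R^d\times\A$, put $\|u\|^2=\|h\|^2+\|a\|^2$ and $u_{it}=(h/n,a_{it})\in\R^{d+1}$, so
that $\sum_{i,t}\|u_{it}\|^2=\|u\|^2$. The local objective function is
\begin{equation}\label{eq:Q}
 Q(u)=\sum_{i,t}\ell^*_{it}(h/n,\ p_{it}+a_{it}).
\end{equation}
Because $p$ and the components of $\Xi$ lie in $\A$, this is the objective in \eqref{eq:est} after an
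invertible affine change of variables. It is strictly concave, and its maximizer is related to the
estimator by
\begin{equation}\label{eq:back}
 \widehat h=n(\widehat\beta-\beta^0),\qquad
 \widehat a_{it}=\widehat\pi_{it}-\pi^0_{it}-p_{it}+\Xi_{it}'\widehat h/n .
\end{equation}
Define the symmetric operator $H$ on $\R^d\times\A$ by
\begin{equation}\label{eq:H}
 u'Hu:=-\sum_{i,t}u_{it}'\,\E\nabla^2\ell^*_{it}(0,0)\,u_{it}
 =h'\overline Wh+\sum_{i,t}w_{it}a_{it}^2 .
\end{equation}
The equality holds because all terms containing $\E g_{it}$ sum to zero by \eqref{eq:normal}. Thus
$H$ is block diagonal in $(h,a)$, and its eigenvalues are bounded away from zero for large $n$.

\subsection{Proof of Theorem \ref{th:exp}}

We verify the conditions of Lemma~\ref{lem:concave} for \eqref{eq:Q} and \eqref{eq:H}.

\medskip\noindent
\emph{\# Part (1): the Hessian is stable.}
Fix $R$. Bounding a maximum of eighth powers by their sum and using Lemma~\ref{lem:mom}(ii), we have
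\[
 \max_{i,t}|p_{it}|\le\max_i|\ta_i|+\max_t|\tg_t|=\OP(n^{-3/8}),\qquad
 \max_{i,t}M_{it}=\OP(n^{1/4}).
\]
By \eqref{eq:add}, all the points $(h/n,p_{it}+a_{it})$ with $\|u\|\le R$ are within $\OP(n^{-3/8})$ of
the origin, and so lie in the interior of $\mathcal B$ wpa1. The second derivative of $Q$ at $u$ in a
unit direction $v$ is
\[
 \sum_{i,t}v_{it}'\,\nabla^2\ell^*_{it}(h/n,p_{it}+a_{it})\,v_{it}.
\]
Moving every argument to the origin changes this by $\OP(n^{1/4}n^{-3/8})=o_P(1)$, uniformly in $u$
and $v$. The result differs from $-v'Hv$ by $(d+1)^2$ sums of the form
$\sum_{i,t}e_{it}a_{it}\bar a_{it}$. Here $e$ is a centered array that does not depend on $v$, and
$a,\bar a$ now denote two coordinates of $(v_{it})$, which are additive arrays of norm at most one. By
\eqref{eq:add},
\begin{align*}
 \Big|\sum_{i,t}e_{it}a_{it}\bar a_{it}\Big|
 &=\Big|\sum_ie_{i+}x_i\bar x_i+\sum_te_{+t}y_t\bar y_t+x'e\bar y+\bar x'ey\Big|\\
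 &\le\frac Cn\Big(\max_i|e_{i+}|+\max_t|e_{+t}|+\|e\|_\op\Big).
\end{align*}
Each term in the last bracket has fourth moment at most $Cn^3$. For the maxima this follows from
Lemma~\ref{lem:mom}(ii). For the spectral norm it follows from
$\|e\|_\op^4\le\|ee'\|^2=\sum_{i,j}(\sum_te_{it}e_{jt})^2$ and Lemma~\ref{lem:mom}(iii). The bound is
therefore $\OP(n^{-1/4})$, and $\eta_R=o_P(1)$.

\medskip\noindent
\emph{\# Part (2): the score of the effects is bounded.}
Let $r_{it}=\partial_z\ell^*_{it}(0,p_{it})$. The derivative of $Q$ at zero in the direction $a\in\A$
is $\sum_ix_ir_{i+}+\sum_ty_tr_{+t}$. By \eqref{eq:add}, the gradient within $\A$ satisfies
\begin{equation}\label{eq:margins}
 \|\nabla_aQ(0)\|^2\le\frac Cn\Big(\sum_ir_{i+}^2+\sum_tr_{+t}^2\Big).
\end{equation}
Put $f_{it}=\partial_{\pi^2}\ell_{it}$, so that $f+w$ is centered. Wpa1, Taylor's theorem gives
$|r_{it}-s_{it}-f_{it}p_{it}|\le CM_{it}p_{it}^2$ for all $i,t$. Summing, and using
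$s_{i+}=w_{i+}\ta_i$ and $s_{+t}=w_{+t}\tg_t$, we get
\begin{align*}
 |r_{i+}|&\le|\ta_i\,(f+w)_{i+}|+\Big|\sum_tf_{it}\tg_t\Big|+C\sum_tM_{it}p_{it}^2,\\
 |r_{+t}|&\le|\tg_t\,(f+w)_{+t}|+\Big|\sum_if_{it}\ta_i\Big|+C\sum_iM_{it}p_{it}^2 .
\end{align*}
Every term on the right is bounded in $L^2$, by Lemma~\ref{lem:mom}(ii) and (iv) and because
$\|M_{it}p_{it}^2\|_{L^2}\le\|M_{it}\|_{L^4}\|p_{it}\|_{L^8}^2\le C/n$. Hence \eqref{eq:margins} is
$\OP(1)$.

\medskip\noindent
\emph{\# Part (3): the score of $\beta$.}
We show, one component at a time, that
\begin{equation}\label{eq:score}
 \nabla_hQ(0)=U+\sqrt{N/T}\,B^*+\sqrt{T/N}\,D^*+\OP(n^{-1/2}).
\end{equation}
Expand $\nabla_hQ(0)=n^{-1}\sum_{i,t}\partial_\theta\ell^*_{it}(0,p_{it})$ to second order in $p_{it}$.
Wpa1 the remainder is at most $Cn^{-1}\sum_{i,t}M_{it}|p_{it}|^3$, which has mean
$\mathcal O(n^{-1/2})$. Substituting $p_{it}=\ta_i+\tg_t$ gives
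\begin{align*}
 \nabla_hQ(0)=U&+\frac1n\sum_i\ta_i\big(g_{i+}+\tfrac12k_{i+}\ta_i\big)
 +\frac1n\sum_t\tg_t\big(g_{+t}+\tfrac12k_{+t}\tg_t\big)\\
 &+\frac1n\sum_i\ta_i\sum_tk_{it}\tg_t+\OP(n^{-1/2}).
\end{align*}
The double sum in the second line, with its factor $1/n$, has $L^1$-norm $\mathcal O(n^{-1/2})$ by
Lemma~\ref{lem:mom}(ii) and (iv). By (ii), so does the error from replacing $k_{i+}$ and $k_{+t}$ with
their means. Since $\E g_{i+}=\E g_{+t}=0$, the two sums in the first line then become
\[
 S_\alpha=\frac1n\sum_i\frac{s_{i+}e^\alpha_{i+}}{w_{i+}},\qquad
 S_\gamma=\frac1n\sum_t\frac{s_{+t}e^\gamma_{+t}}{w_{+t}},
\]
with the centered arrays
\[
 e^\alpha_{it}=g_{it}-\E g_{it}+\frac{\E k_{i+}}{2w_{i+}}\,s_{it},\qquad
 e^\gamma_{it}=g_{it}-\E g_{it}+\frac{\E k_{+t}}{2w_{+t}}\,s_{it}.
\]
By definition, $\E S_\alpha=\sqrt{N/T}\,B^*$ and $\E S_\gamma=\sqrt{T/N}\,D^*$. The ratios in both sums
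are bounded in $L^2$ by Lemma~\ref{lem:mom}(ii), so these means are bounded. The ratios in $S_\alpha$
are independent, so $\Var S_\alpha\le C/n$.

The ratios in $S_\gamma$ are dependent, and we compute their covariances from
\[
 \Cov(s_{+t}e^\gamma_{+t},\,s_{+\tau}e^\gamma_{+\tau})
 =\sum_{i,j,i',j'}\Cov(s_{it}e^\gamma_{jt},\,s_{i'\tau}e^\gamma_{j'\tau}).
\]
By independence across individuals, a term vanishes if some index occurs only once or if
$i=j\ne i'=j'$. The $N$ terms with four equal indices are bounded. The other terms have
$\{i,j\}=\{i',j'\}$ with $i\ne j$, and each factors into two expectations of the kind in
Lemma~\ref{lem:mom}(i). Therefore
\[
 \Var S_\gamma\le\frac C{n^4}\sum_{t,\tau}\Big[N+N^2(1+|t-\tau|)^{-2\lambda}\Big]\le\frac Cn ,
\]
which proves \eqref{eq:score}. Independence over $i$ and Lemma~\ref{lem:mom}(ii) give
$\E\|U\|^2\le C$, so $\nabla_hQ(0)=\OP(1)$.

\medskip\noindent
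\emph{\# Conclusion.}
Lemma~\ref{lem:concave} applies, and the maximizer is unique by strict concavity. Since $H$ is block
diagonal, $\widehat h=\overline W^{-1}\nabla_hQ(0)+o_P(1)$ and $\|\widehat a\|=\OP(1)$. The theorem
follows from \eqref{eq:back}, \eqref{eq:score} and the boundedness of $\Xi_{it}$.\qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

By \eqref{eq:bartlett} and independence across individuals,
\[
 \E s_{i+}^2=w_{i+},\qquad \E s_{+t}^2=w_{+t},\qquad
 \E(s_{it}g_{j\tau})=0\quad\text{if $j\ne i$ or $\tau<t$}.
\]
Hence $B^*=\overline B$ and $D^*=\overline D$. The identities \eqref{eq:bartlett} carry over to
$\ell^*_{it}$, because the change of variables is affine and not random. With \eqref{eq:H} they give
\[
 \Var U=\frac1{n^2}\sum_{i,t}\E(D_\beta\ell_{it}D_\beta\ell_{it}')
 =-\frac1{n^2}\sum_{i,t}\E\,\partial_{\theta\theta'}\ell^*_{it}(0,0)=\overline W .
\]
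The vector $U$ is the sum over $i$ of the independent mean zero vectors
$n^{-1}\sum_tD_\beta\ell_{it}$. By Lemma~\ref{lem:mom}(ii), their fourth moments add up to
$\mathcal O(1/n)$. Lyapunov's theorem yields $U\to_d\mathcal N(0,\overline W_\infty)$, and the claim
follows from Theorem~\ref{th:exp}.\qed

\section{Proof of the Moment Bounds (Lemma \ref{lem:mom})}\label{app:moments}

The inequality of Davydov (1968) states the following. If the $\sigma$-fields generated by $\xi$ and
$\zeta$ have strong mixing coefficient $\varrho$, and $1/q_1+1/q_2<1$, then
\[
 |\Cov(\xi,\zeta)|\le C\varrho^{\,1-1/q_1-1/q_2}\|\xi\|_{L^{q_1}}\|\zeta\|_{L^{q_2}}
\]
for an absolute constant $C$. Let $\xi$ and $\zeta$ be products of entries from row $i$ of regular
arrays, with at most eight factors in total. Suppose that the dates in $\zeta$ exceed those in $\xi$ by
at least $m\ge0$. By H\"older's inequality we can take $1/q_1+1/q_2\le8/(8+\nu)$, and so
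\begin{equation}\label{eq:dav}
 |\Cov(\xi,\zeta)|\le C(1+m)^{-\lambda}.
\end{equation}

\noindent\emph{\# Part (i).} This is the case of two factors.

\medskip\noindent\emph{\# Part (ii).}
The bound is classical; see Cox and Kim (1995). We include the usual largest-gap argument, as in
Doukhan and Louhichi (1999). Let
$\Sigma_q=\sum_{t_1\le\dots\le t_q}|\E(e_{it_1}\cdots e_{it_q})|$, so that $\Sigma_1=0$. For
$2\le q\le8$, split each product at a largest gap $m=t_{j+1}-t_j$. At most $T(1+m)^{q-2}$ tuples share
the same $j$ and $m$. By \eqref{eq:dav},
\[
 \Sigma_q\le\sum_{j=1}^{q-1}\Sigma_j\Sigma_{q-j}+CT\sum_{m<T}(1+m)^{q-2-\lambda}
 \le\sum_{j=1}^{q-1}\Sigma_j\Sigma_{q-j}+CT^{q/2}\sum_{m\ge0}(1+m)^{3-\lambda}.
\]
The series converges because $\lambda>4$. By induction $\Sigma_q\le CT^{q/2}$, and so
$\E e_{i+}^8\le8!\,\Sigma_8\le CT^4$. The entries of a column are independent, so the same argument
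bounds $e_{+t}$. Taking $e=s$ gives the last statement.

\medskip\noindent\emph{\# Part (iii).}
For $i\ne j$ the expectation equals $\sum_{t,\tau}\E(f_{it}f_{i\tau})\,\E(e_{jt}e_{j\tau})$, which is at
most $Cn$ by (i). For $i=j$ use the triangle inequality in $L^2$.

\medskip\noindent\emph{\# Part (iv).}
Take the centered array $e_{jt}=ns_{jt}/w_{+t}$, fix $i$, and let $\zeta_j=\sum_tf_{it}e_{jt}$. Then
$\sum_tf_{it}\tg_t=n^{-1}\sum_j\zeta_j$. The $\zeta_j$ with $j\ne i$ are orthogonal, by independence
across individuals. By (iii), both $\zeta_i$ and $\sum_{j\ne i}\zeta_j$ have second moment at most
$Cn^2$, which proves the first bound. For the second, the $N$ variables $f_{it}\ta_i$ are independent.
Their means are $\mathcal O(1/n)$ by (i), and their second moments are $\mathcal O(1/n)$ by (ii).\qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

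Chen, M., I. Fern\'andez-Val and M. Weidner (2021). Nonlinear factor models for network and panel
data. \emph{Journal of Econometrics} 220, 296--324.

Chiang, H. D., A. F. Galvao, C.-M. Wei and W. B. Wu (2026). Two-way fixed-effects panel quantile
regression. arXiv:2611.35144.

Cox, D. D. and T. Y. Kim (1995). Moment bounds for mixing random variables useful in nonparametric
function estimation. \emph{Stochastic Processes and their Applications} 56, 151--158.

Cox, D. R. and N. Reid (1987). Parameter orthogonality and approximate conditional inference.
\emph{Journal of the Royal Statistical Society B} 49, 1--39.

Czarnowske, D. and A. Stammann (2026). Inference for fixed effects estimators when panels are
unbalanced. arXiv:2607.10246.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes.
\emph{Theory of Probability and its Applications} 13, 691--696.

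Doukhan, P. and S. Louhichi (1999). A new weak dependence condition and applications to moment
inequalities. \emph{Stochastic Processes and their Applications} 84, 313--342.

Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved
heterogeneity. \emph{Review of Economics and Statistics} 101, 763--776.

Fern\'andez-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with
large $N$, $T$. \emph{Journal of Econometrics} 192, 291--312. Numbering follows arXiv:1311.7065.

Fern\'andez-Val, I. and M. Weidner (2018). Fixed effects estimation of large-$T$ panel data models.
\emph{Annual Review of Economics} 10, 109--138.

Gao, C., Y. Shen and A. Y. Zhang (2023). Uncertainty quantification in the Bradley--Terry--Luce model.
\emph{Information and Inference} 12, 1073--1140.

Hahn, J. and G. Kuersteiner (2011). Bias reduction for dynamic nonlinear panel models with fixed
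effects. \emph{Econometric Theory} 27, 1152--1191.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models.
\emph{Econometrica} 72, 1295--1319.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint,
arXiv:1107.3806.

Hughes, D. W. (2022). A jackknife bias correction for nonlinear network data models with fixed
effects. arXiv:2203.15603.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations.
\emph{Econometrica} 16, 1--32.

Simons, G. and Y.-C. Yao (1999). Asymptotics when the number of parameters tends to infinity in the
Bradley--Terry model for paired comparisons. \emph{Annals of Statistics} 27, 1041--1060.

Xu, H., W. Miao, G. Dhaene and J. Beyhum (2026). Bootstrap inference in nonlinear panel data models
with interactive fixed effects. arXiv:2604.26826.

\endgroup

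\end{document}
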